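# Forgetting and planning in high-dimensional switching-mode domains with Gaussian sensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Switching-mode POMDPs describe nonlinear dynamics by $H$ linear Gaussian modes whose probabilities depend on the hidden state. Exact beliefs grow exponentially with time, and discretization is exponential in the dimension $D$. We study these models when the whole state is observed through Gaussian noise that is at most a fixed multiple of the process noise. For arbitrary mode matrices, measurable mode probabilities and policies, we prove that the Bayes filter forgets exponentially fast, with prefactor $O(\sqrt D)$ and a time constant $H^{O(1)}$ that does not depend on $D$. A power of $H$ is necessary. For fixed $H$, with mode probabilities and initial belief given by Gaussian sums of fixed size, $\mathrm{poly}(D/\delta)$ Gaussians then track the belief to expected total variation error $\delta$ at all times. For a fixed number of uniformly contracting modes, bounded covariances, Gaussian-sum mode probabilities and rewards, and a Gaussian initial belief, we give an $\epsilon$-optimal planner. Its cost in exact real arithmetic is quasi-polynomial in the dimension, the horizon, the model size and scale, and $1/\epsilon$. Without contraction, planning is NP-hard.

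**Keywords** Partially observable Markov decision process · Switching linear systems · Filter stability · Planning

**Mathematics Subject Classifications (2020)** 90C40 · 93E11 · 68T37

## 1 Introduction

Contact, changing terrain and faulty actuators all produce dynamics that are simple locally and switch according to the state. Building on Porta et al. [18], Brunskill, Kaelbling, Lozano-Pérez and Roy [5] modeled such tasks as switching-mode POMDPs (SM-POMDPs). Closely related models are known as recurrent switching linear dynamical systems [16]. When the mode probabilities are sums of Gaussians, beliefs and value functions can be updated in closed form, with no grid over the state space.

The number of Gaussians, however, is multiplied at every step. Brunskill et al. bound the planning error in terms of the error of their projections, but do not show that a small representation makes this error small. Merging old mode hypotheses is a long-standing heuristic [1], while approximate inference in general hybrid networks is NP-hard [15]. This leaves open the question behind the parametric approach: does switching structure allow accurate filtering and planning at a cost that is exponential in neither the horizon nor the dimension?

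General results do not answer it. Sparse sampling [14] is exponential in the horizon. Finite-window policies are near optimal when the filter forgets its prior [13], so a forgetting rate is needed. Van Handel [12] proves forgetting from informative observations, without a rate. Gassiat, Landelle and Moulines [9] obtain exponential forgetting for Lipschitz dynamics by local minorization, which gives no uniformity in the dimension. Cheng [6] treats hidden switching when positions are observed exactly and switching rates are bounded below.

Golowich, Moitra and Rohatgi [10] and Dobson, Jog and Shiu [7] give quasi-polynomial planners for finite POMDPs. Their observability and decodability constants vanish for a Gaussian sensor on $\mathbb R^D$, and a discretization has exponentially many states. Park and Tu [17] bound the prediction risk of a window by a quantity inversely proportional to its length for nonlinear systems. They prove exponential decay for linear systems and leave its nonlinear extension open.

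We answer the question for SM-POMDPs with a Gaussian sensor of the whole state and a bounded ratio of sensor noise to process noise. In this setting the rate of forgetting is governed by the number of modes.

- The filter forgets with time constant $H^{O(1)}$ in every dimension (Theorem 1). No stability, mixing or continuity is assumed. The time constant can be $H^{\Omega(1)}$ (Proposition 1).
- A window of $H^{O(1)}\log(D/\delta)$ steps determines the belief to expected error $\delta$. For Gaussian-sum models with fixed numbers of modes and terms, polynomially many Gaussians suffice (Theorem 2).
- Gaussian-sum models with a fixed number of contracting modes, bounded covariances and a Gaussian initial belief admit quasi-polynomial planning (Theorem 3). Without contraction, planning is NP-hard (Proposition 2).

The structural fact behind these results is that, after $O(\log D)$ steps, the belief is within expected relative entropy $O(\log H)$ of a single Gaussian (Lemma 3). Gaussian concentration then replaces the volume arguments that make minorization depend on the dimension.

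Our setting differs from [5] in two ways. We use a Gaussian sensor in place of discrete observations, and we approximate beliefs in place of α-functions. Some sensor assumption is needed, since two distant, self-sustaining modes can hide a bit from a blind agent for arbitrarily long. Our constants are not optimized, and we make no claim about practical running times.

Sections 2 and 3 define the model, and Section 4 gives the algorithms. Section 5 contains the analysis, Section 6 the lower bounds, and Section 7 concludes.

## 2 POMDPs

At time $t$ the hidden state is $s_t\in\mathbb R^D$, with $s_0\sim b_0$. The agent chooses $a_t$ from a finite set $A$, earns an unobserved reward $r(s_t,a_t)\in[0,1]$, and sees $z_{t+1}$. A policy $\pi$ maps observation histories to actions, and its value is $V^\pi=\mathbb E\sum_{t<T}r(s_t,a_t)$. It is $\epsilon$-optimal if $V^\pi\ge\sup_{\pi'}V^{\pi'}-\epsilon$. The belief $b_t$ is the law of $s_t$ given $z_{1:t}$. We argue for deterministic policies; randomized ones are mixtures of these.

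We write $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$, $\mathrm{BC}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$, and KL for relative entropy. We use the chain rule, convexity, data processing, and the variational inequality $\mathbb E_\rho f\le \mathrm{KL}(\rho\|G)+\log\mathbb E_Ge^f$. If a label $\omega$ takes at most $N$ values, then

$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(s\mid\omega)\|G)\le \mathrm{KL}(\mathrm{Law}(s)\|G)+\log N.\tag{1}$$

Let $J(\mu)$ be the infimum of $\mathrm{KL}(\mu\|G)$ over nondegenerate Gaussians $G$. When finite, it is attained by matching moments. For probability measures, (1) with $N=2$ gives

$$\eta\mu'\le\mu\quad\Longrightarrow\quad \eta J(\mu')\le J(\mu)+1.\tag{2}$$

Fix a policy and observations $z=z_{1:t}$. Let $\mu_z$ be the unnormalized filter started from a finite measure $\mu$; it is linear in $\mu$. For a prior $\mu$, its mass $|\mu_z|$ is the density of $z$, and $\bar\mu_z=\mu_z/|\mu_z|$ is the belief. Put

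$$[\mu,\nu]=\tfrac12\big\||\nu|\mu-|\mu|\nu\big\|_1=|\mu||\nu|\,\mathrm{TV}(\bar\mu,\bar\nu),\qquad \Phi_t(\mu,\nu)=\int\sqrt{[\mu_z,\nu_z]}\,dz_{1:t}.$$

We measure forgetting by $\Phi_t$. Antisymmetric products of filters go back to Atar and Zeitouni [2], and square-root potentials are used in [10]. By homogeneity,

$$\Phi_{t+t'}(\mu,\nu)=\int\sqrt{|\mu_z||\nu_z|}\;\Phi_{t'}(\bar\mu_z,\bar\nu_z)\,dz_{1:t},\tag{3}$$

where the inner term uses the continuation of the policy.

## 3 Switching state–space dynamics models

There are $H\ge2$ modes, not necessarily distinct. In state $s_t=s$ under action $a$, the mode $m_{t+1}$ equals $h$ with probability $p(h\mid s,a)$. We call these measurable functions *gates*. Given the mode,

$$s_{t+1}\sim\mathcal N(\zeta_{ha}s+\beta_{ha},\Sigma_{ha}),\qquad z_{t+1}\sim\mathcal N(s_{t+1},I),\qquad \Sigma_{ha}\succeq\sigma^2I,\tag{4}$$

for a fixed $\sigma\in(0,1]$. Any invertible linear sensor with nondegenerate Gaussian noise takes this form after a change of coordinates. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\sigma$ unless stated otherwise.

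Set $q=1/(1+\sigma^2)$ and $v=1-q$. We can write $s_t=u_t+\sigma w_t$, where $w_t$ is a standard Gaussian independent of $u_t$ and the past. Then $z_t-u_t\sim\mathcal N(0,I/q)$ and

$$\mathrm{Law}(s_t\mid u_t,z_{1:t})=\mathcal N(qu_t+vz_t,\;vI).\tag{5}$$

An *$F$-term Gaussian sum* is a real linear combination of $F$ functions $\exp(-\frac12s^\top\Lambda s+l^\top s)$ with $\Lambda\succeq0$. This includes the sums of [5]. It also includes constants and signed weights, which let the gates sum exactly to one.

For planning only, we make the following assumption.

**Assumption P** There are fixed $\lambda\in(0,1)$ and $\bar\sigma\ge1$ with $\|\zeta_{ha}\|_{\rm op}\le\lambda$ and $\Sigma_{ha}\preceq\bar\sigma^2I$. The belief $b_0$ is a nondegenerate Gaussian with covariance at most $\bar\sigma^2I$. Its mean and all $\beta_{ha}$ have norm at most $B$. The gates and rewards are $F$-term Gaussian sums.

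Under Assumption P, constants may also depend on $\lambda$ and $\bar\sigma$. The assumption does not give fast mixing, since the gates can trap the state near any of several distant points.

## 4 Windowed SM-POMDP

### 4.1 Belief updates

With $F$-term gates, an exact belief update is available in closed form and multiplies the number of Gaussians by at most $HF$, as in [5].

With known modes it reduces to the Kalman filter. If the predicted law of the observation is $g=\mathcal N(y,S)$, then $S\succeq I/q$, and the posterior after seeing $z$ is

$$\mathcal N\big(z-S^{-1}(z-y),\;I-S^{-1}\big).\tag{6}$$

Its covariance lies between $vI$ and $I$. For a given next action and mode, the next prediction is $U(g,z)=\mathcal N(y_+,S_+)$, where

$$y_+=\zeta\big(z-S^{-1}(z-y)\big)+\beta,\qquad S_+=\zeta(I-S^{-1})\zeta^\top+\Sigma+I.\tag{7}$$

For two Gaussians, let $d^2$ be the squared distance of their means plus the squared Frobenius distance of their covariances.

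### 4.2 Approximating the belief

Fix integers $K,L\ge2$. For $t>K$ and a string $\omega$ of $K$ modes, start a Kalman filter at time $t-K$ from $\mathcal N(z_{t-K},vI)$. Run it with the modes $\omega$ and the actual actions and observations. Let $\Gamma_t^\omega$ be its prediction of $(s_t,z_t)$, let $g_t^\omega$ be its prediction of $z_t$, and let $G_t^\omega$ be its posterior after $z_t$. Under Assumption P we also define these for $t\le K$, starting from $b_0$ at time $0$ with strings of length $t$. The true string is denoted by $\omega_t$.

For $t\le K+L$ put $\hat b_t=b_t$. For larger $t$, start at time $t-L$ from the equally weighted mixture

$$\nu=H^{-K}\sum_\omega G^\omega_{t-L},\tag{8}$$

and obtain $\hat b_t$ by $L$ exact updates. The first $K$ steps build a prior that covers the true belief. The last $L$ steps forget its errors.

### 4.3 Encoding observations

The windows form a continuum of dimension about $D(K+L)$, so we cannot enumerate them. We instead describe each observation by a normalized innovation, which allows all histories to share the same random samples.

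A *symbol* at time $j$ is a triple $(a_{j-1},h_j,\xi_j)$ with $\xi_j\in\mathbb R^D$. Given the symbols before time $t$ and the action $a_{t-1}$, define a proposal $\tilde g_t^h=\mathcal N(\tilde y_t^h,\tilde S_t^h)$ for each mode $h$ as follows. Start a Kalman filter from $b_0$ at time $\max(0,t-K)$. At each later time $j<t$, use $(a_{j-1},h_j)$ and feed it the observation $y+S^{1/2}\xi_j$, where $\mathcal N(y,S)$ is its own prediction. Finally, predict with $(a_{t-1},h)$.

The symbol $(a_{t-1},h,\xi)$ *decodes* to

$$z=\tilde y_t^h+(\tilde S_t^h)^{1/2}\xi.\tag{9}$$

To *encode* an observation $z$, let $\hat\omega$ maximize $g_t^\omega(z)$, and choose

$$h_t(z)=\arg\min_h d_*(\tilde g_t^h,g_t^{\hat\omega}),\qquad d_*(g,g')=|y-y'|+\frac{2\bar\sigma}{\lambda-\lambda^2}\|S-S'\|_F,$$

with ties broken in a fixed order. Then solve (9) for $\xi$. Encoding loses nothing, and $z_t$ is an exact function of the last $K$ symbols. We write $\tilde g_t$ for the selected proposal.

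### 4.4 Planning

Let $X_t$ consist of the last $2K+L$ symbols, or all of them if there are fewer. It determines $\hat b_t$. Together with an action, it also determines the encoding rule at time $t+1$ and the observation density $\hat p_{t+1}$ predicted from $\hat b_t$.

Fix a cap $W\ge1$. With $z$ decoded from $(a,h,\xi)$, define

$$w_t(X,a,h,\xi)=\mathbf 1\{h_{t+1}(z)=h\}\,\min\Big\{W,\frac{\hat p_{t+1}(z)}{\tilde g^h_{t+1}(z)}\Big\}.$$

Let $X'$ be $X$ with this symbol appended and, if necessary, its oldest symbol dropped. The planner approximates the recursion

$$Q_t(X,a)=\langle r(\cdot,a),\hat b_t\rangle+\mathbb E_{\xi\sim\mathcal N(0,I)}\sum_h w_t(X,a,h,\xi)V_{t+1}(X'),\tag{10}$$

where $V_t=\max_aQ_t$ and $V_T=0$.

**Algorithm 1** Action selection at time $t$

1. If $t\ge1$, encode $z_t$ and update $X_t$.
2. For each $j=t+1,\dots,T$, draw a fresh pool of $N$ standard Gaussian vectors.
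3. List the states reachable from $X_t$ when $\xi_j$ ranges over pool $j$. Store each state once per level.
4. Evaluate (10) backward on these states, replacing expectations by pool averages.
5. Return an action with the largest computed value at $X_t$.

## 5 Analysis

**Theorem 1** *For every model (4) there is $\ell\le H^C$ such that, for all policies, priors $\mu,\nu$ and times $t$,*

$$\Phi_t(\mu,\nu)\le C\sqrt D\;2^{-t/\ell}.$$

*Consequently, if $\mu$ is the true prior, then for every $M\ge1$,*

$$\mathbb E\,\mathrm{TV}(\bar\mu_z,\bar\nu_z)\le|(\mu-M\nu)_+|+C\sqrt{MD}\;2^{-t/\ell}.\tag{11}$$

**Theorem 2** *Let $\delta\in(0,\frac12]$, $K\ge C\log(D/\delta)$ and $L\ge H^CK$. For every model (4), initial belief and policy,*

$$\sup_t\mathbb E\,\mathrm{TV}(b_t,\hat b_t)\le\delta.$$

*If the gates and $b_0$ are $F$-term Gaussian sums, the smallest such $K,L$ give at most $(D/\delta)^{H^C\log(2F)}$ Gaussian components in $\hat b_t$.*

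For the next theorem we count operations on exact reals. These include matrix inverses and square roots, exponentials, and Gaussian draws.

**Theorem 3** *Assume (4) and Assumption P. For $\epsilon\in(0,1)$ let $n=DT|A|HF(1+B)/\epsilon$. For suitable $K,L,W,N$, Algorithm 1 is an $\epsilon$-optimal randomized policy and uses at most $\exp(H^C\log^2n)$ operations. For fixed $H$ this is $n^{O(\log n)}$.*

The Gaussian inequalities used below are Lemmas 8 and 9 in the Appendix.

### 5.1 Beliefs stay close to a Gaussian

**Lemma 1** *Apply one step of (4), with a fixed action and mode, to a prior $\mu$ and a Gaussian prior $G$. If $z$ is generated from $\mu$, then $\mathbb E\,\mathrm{KL}(\bar\mu_z\|\bar G_z)\le q\,\mathrm{KL}(\mu\|G)$.*

*Proof* By data processing and the chain rule, the two conditional laws of $u$ given $z$ have expected divergence at most $\mathrm{KL}(\mu\|G)$. Under $G$ that law is Gaussian with covariance at most $I/q$, so $qu$ has covariance at most $qI$. By (5) and Lemma 8(a), passing from $u$ to $s$ multiplies the divergence by at most $q/(q+v)=q$. □

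The next lemma merges all hypotheses into one Gaussian. Its use of the variational inequality follows information-theoretic bounds for density estimation [22].

**Lemma 2** *Let $\omega$ take at most $N$ values, and let $z$ be $s$ plus an independent standard Gaussian. Suppose that Gaussians $\Gamma_\omega$ with covariances at least $\sigma^2I$ satisfy $\mathbb E\,\mathrm{KL}(\mathrm{Law}(s\mid\omega)\|\Gamma_\omega)\le\kappa$. Then there is a Gaussian $\hat G_z$, depending only on $z$ and with covariance at most $I$, such that*

$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(s\mid\omega,z)\|\hat G_z)\le C(\kappa+\log N).$$

*Proof* Let $g_\omega$ and $G_{\omega,z}$ be the observation density and posterior under $\Gamma_\omega$. The chain rule gives

$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(z\mid\omega)\|g_\omega)+\mathbb E\,\mathrm{KL}(\mathrm{Law}(s\mid\omega,z)\|G_{\omega,z})\le\kappa.\tag{12}$$

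Let $\hat\omega$ maximize $g_\omega(z)$, and put $\hat G_z=G_{\hat\omega,z}$. Let $\rho$ be the law of $z$ given $(\omega,\hat\omega)$. By (1), $\mathbb E\,\mathrm{KL}(\rho\|g_\omega)\le\kappa+\log N$. Since $g_{\hat\omega}\ge g_\omega$ holds $\rho$-almost surely, $\mathrm{KL}(\rho\|g_{\hat\omega})\le\mathrm{KL}(\rho\|g_\omega)$. Lemma 9(a) and (6) therefore give

$$\mathbb E\,d(G_{\omega,z},\hat G_z)^2\le80(\kappa+\log N).$$

Both posteriors have covariance between $vI$ and $I$. The claim follows from (12) and the last inequality of Lemma 9(b). □

**Lemma 3** *Under every policy, $\mathbb EJ(b_t)\le C(e^{-ct}J(b_0)+\log H)$. For every $b_0$ and $t\ge1$, also $\mathbb EJ(b_t)\le C(e^{-ct}D+\log H)$.*

*Proof* Assume first that $J(b_0)<\infty$. Start a Kalman filter at the Gaussian attaining it, and give that filter the true modes. Let $\kappa_j$ be the expected divergence of $\mathrm{Law}(s_j\mid z_{1:j},m_{1:j})$ from its posterior. By (1) and Lemma 1,

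$$\kappa_{j+1}\le q(\kappa_j+\log H).$$

Now condition on $z_{1:t-1}$ and apply Lemma 2 with $\omega=m_{1:t}$ and the Kalman predictions of $s_t$. The expected value of its $\kappa$ can be taken at most $\kappa_{t-1}+\log H$. By convexity,

$$\mathbb EJ(b_t)\le C\big(q^{t-1}J(b_0)+t\log H\big).\tag{13}$$

Choose a constant $k$ with $Cq^{k-1}\le\frac12$. Applying (13) conditionally on the history gives $\mathbb EJ(b_{j+k})\le\frac12\mathbb EJ(b_j)+Ck\log H$. Iterating, and using (13) for the remaining steps, proves the first claim.

For arbitrary $b_0$, convexity and (5) give

$$\mathbb EJ(b_1)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(qu_1+vz_1,vI)\,\|\,\mathcal N(z_1,I)\big)=\tfrac D2\log\tfrac1v.$$

The second claim follows from the first. □

### 5.2 Forgetting

We first show that a difference between two nearly Gaussian beliefs is either seen by the sensor or partly erased by the process noise.

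**Lemma 4** *Let $J(\mu_0),J(\mu_1)\le\kappa$, where $\kappa\ge\log H$. Fix an action. Let $P_i$ be the law of $(s_1,z_1)$ under the prior $\mu_i$, and let $p_i$ be the density of $z_1$. Then $\mathrm{TV}(p_0,p_1)\ge\frac12$ or $\mathrm{TV}(P_0,P_1)\le1-e^{-C\kappa}$.*

*Proof* Suppose $\int\min(p_0,p_1)>\frac12$. Write $s_1$ as $u'$ plus independent $\mathcal N(0,\frac{\sigma^2}2I)$ noise. Draw $i$ uniformly and use the label $(i,m_1)$. By (1) and data processing, the laws of $u'$ given this label have expected divergence at most $\kappa+\log H$ from Gaussians of covariance at least $\frac{\sigma^2}2I$.

Apply Lemma 2 to $u'$, rescaled for the sensor variance $1+\sigma^2/2$. Convexity, Lemma 8(b) and the triangle inequality for the Wasserstein distance $\mathcal W_2$ give

$$\int\min(p_0,p_1)(z)\;\mathcal W_2^2\big(\mathrm{Law}_0(u'\mid z),\mathrm{Law}_1(u'\mid z)\big)\,dz\le C_0\kappa.$$

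Couple these laws optimally for each $z$, and weight $z$ by $\min(p_0,p_1)$. By Markov's inequality, the triples with $|u_0'-u_1'|^2\le4C_0\kappa$ have mass at least $\frac14$.

Given $(u',z)$, the state is Gaussian with a fixed scalar covariance and a mean that is 1-Lipschitz in $u'$. For these triples the two Gaussians therefore have common mass at least $e^{-C\kappa}$. Integration gives $\int\min(P_0,P_1)\ge\frac14e^{-C\kappa}$. The factor $\frac14$ is absorbed because $\kappa\ge\log2$. □

Both effects draw on a bounded budget, much as in the observation-only argument of [8].

**Lemma 5** *If $J(\mu),J(\nu)\le\kappa$ and $\kappa\ge\log H$, then $\Phi_t(\mu,\nu)\le\frac1{12}$ for all $t\ge e^{C\kappa}$.*

*Proof* If a Markov kernel changes the values BC and TV of a pair of laws to $\mathrm{BC}'$ and $\mathrm{TV}'$, then

$$\mathrm{BC}'-\mathrm{BC}\ge\tfrac12(\mathrm{TV}-\mathrm{TV}')^2.\tag{14}$$

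To see this, let $f$ be the difference of the two densities divided by their sum. Under the average law, $\mathrm{TV}=\mathbb E|f|$ and $\mathrm{BC}=\mathbb E\sqrt{1-f^2}$. The kernel replaces $f$ by a conditional expectation $f'$. Concavity of $\sqrt{1-x^2}+x^2/2$ gives $\mathrm{BC}'-\mathrm{BC}\ge\frac12\mathbb E(f-f')^2$, and (14) follows. A constant kernel shows that $1-\mathrm{BC}\ge\frac12\mathrm{TV}^2$. Also $1-\mathrm{BC}\le\mathrm{TV}$.

Let $\varpi_j$ be the measure $\sqrt{|\mu_z||\nu_z|}\,dz_{1:j}$, which has mass at most one. Put $\Psi_j=\int(1-\mathrm{BC}(\bar\mu_z,\bar\nu_z))\,d\varpi_j\in[0,1]$. If $P_i,p_i$ are the one-step laws from $\bar\mu_z$ and $\bar\nu_z$, then

$$\Psi_j-\Psi_{j+1}=\int\Big\{\big(1-\mathrm{BC}(p_0,p_1)\big)+\big(\mathrm{BC}(P_0,P_1)-\mathrm{BC}(\bar\mu_z,\bar\nu_z)\big)\Big\}d\varpi_j.\tag{15}$$

Both terms are nonnegative. So $\Psi_j$ is nonincreasing, and (15) is at most $1/t$ for some $j<t$. Fix this $j$, and let $\theta=12^{-4}/8$.

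By Lemma 3, Markov's inequality and Cauchy–Schwarz, $J(\bar\mu_z),J(\bar\nu_z)\le C\kappa$ outside a set of $\varpi_j$-mass $2\theta$. Consider a history outside that set with $\eta=\mathrm{TV}(\bar\mu_z,\bar\nu_z)\ge\theta$. The Jordan decomposition gives $\bar\mu_z-\bar\nu_z=\eta(\mu'-\nu')$, where the probability measures $\mu',\nu'$ satisfy $\eta\mu'\le\bar\mu_z$ and $\eta\nu'\le\bar\nu_z$. By (2), $J(\mu'),J(\nu')\le C\kappa$.

Lemma 4 for $\mu',\nu'$ and linearity now give $\mathrm{TV}(p_0,p_1)\ge\eta/2$ or $\eta-\mathrm{TV}(P_0,P_1)\ge\eta e^{-C\kappa}$. By (14), the integrand of (15) is at least $e^{-C'\kappa}$ in either case. These histories therefore have mass at most $e^{C'\kappa}/t\le\theta$, once the constant in the statement is large enough.

It follows that $\Psi_t\le\Psi_j\le4\theta$. Hölder's inequality gives $\Phi_t=\int\sqrt{\mathrm{TV}}\,d\varpi_t\le(2\Psi_t)^{1/4}\le\frac1{12}$. □

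To iterate this bound we weight it by $J$, in the manner of proofs of Harris' theorem [11].

*Proof of Theorem 1* Let $\psi(\mu,\nu)=\sqrt{1+\alpha J(\mu)+\alpha J(\nu)}$, where $\alpha=c/\log H$ and $c$ is small. We claim that for a suitable integer $\ell\le H^C$, all priors and all policies,

$$\Phi_{j\ell}(\mu,\nu)\le2^{-j}\psi(\mu,\nu).\tag{16}$$

This is clear for $j=0$. Assume it for $j$. Write $\mu-\nu=\eta(\mu'-\nu')$ as above, with $\eta=\mathrm{TV}(\mu,\nu)$. The expression $|\nu|\mu-|\mu|\nu$ is bilinear and antisymmetric, so

$$[\mu_z,\nu_z]\le\eta[\mu'_z,\nu_z]+\eta[\nu'_z,\nu_z].$$

Take square roots, integrate, and use (16) and (2):

$$\Phi_{j\ell}(\mu,\nu)\le2^{1-j}\Big(\sqrt\eta+\sqrt\alpha\big(1+\sqrt{J(\mu)}+\sqrt{2J(\nu)}\big)\Big).$$

Apply this to the posteriors after $\ell$ steps in (3). Cauchy–Schwarz and Lemma 3 give

$$\Phi_{(j+1)\ell}(\mu,\nu)\le2^{1-j}\Big(\Phi_\ell(\mu,\nu)+C\sqrt{\alpha\log H}+Ce^{-c\ell}\psi(\mu,\nu)\Big).$$

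Choose $\alpha$ so that the second term is at most $\frac1{12}$. If $\psi\ge12$, the first term is at most $1\le\psi/12$. Otherwise $J(\mu),J(\nu)\le144/\alpha\le C\log H$, and Lemma 5 bounds it by $\frac1{12}$ when $\ell$ is a large enough fixed power of $H$. Enlarging this power makes the third term at most $\psi/12$. The sum is at most $\psi/4$, which proves (16).

For $t\ge1$ write $t=i+j\ell$ with $1\le i\le\ell$. By (3), (16) and the second part of Lemma 3,

$$\Phi_t(\mu,\nu)\le2^{-j}\Big(1+C\sqrt{\alpha(D+\log H)}\Big)\le C\sqrt D\,2^{-t/\ell}.$$

The case $t=0$ is trivial.

Finally, split $\mu=\mu^1+\mu^2$ with $\mu^2=(\mu-M\nu)_+$. Since $\mu^1\le M\nu$, we have $[\mu^1_z,\nu_z]\le M|\nu_z|^2$. Hence

$$|\mu_z|\,\mathrm{TV}(\bar\mu_z,\bar\nu_z)=\frac{[\mu_z,\nu_z]}{|\nu_z|}\le\sqrt{M[\mu^1_z,\nu_z]}+|\mu^2_z|.$$

Integrating, and using $|\mu^1|\le1$, proves (11). □

### 5.3 Window analysis

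The next lemma transfers Gaussian probability bounds to the switching system.

**Lemma 6** *Let $t>K$, or let $t\ge1$ under Assumption P. Let the sets $E^\omega\subseteq\mathbb R^{2D}$ be determined by $z_{1:t-1}$, with $\Gamma_t^\omega(E^\omega)\le\eta$. Then*

$$\Pr\big((s_t,z_t)\in E^{\omega_t}\big)\le q^KD/v+H^K\sqrt{e\eta}.$$

*Proof* For $t>K$, condition on $z_{1:t-K}$ and $u_{t-K}$. Then $s_{t-K}$ has the law (5). Consider the process in which the next $K$ modes are forced to be $\omega$, under the same policy. Its prediction $\Gamma'$ of $(s_t,z_t)$ is Gaussian and has the same covariance as $\Gamma_t^\omega$.

For Kalman filters with equal covariances, the divergence after an update does not depend on the observation. Lemma 1 therefore applies along every history, and gives

$$2\,\mathrm{KL}(\Gamma'\|\Gamma_t^\omega)\le q^{K+1}|u_{t-K}-z_{t-K}|^2/v.$$

The right side has mean $q^KD/v$, so it exceeds one with at most that probability. When it is at most one,

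$$\int(\Gamma')^2/\Gamma_t^\omega=e^{2\mathrm{KL}(\Gamma'\|\Gamma_t^\omega)}\le e,$$

and Cauchy–Schwarz gives $\Gamma'(E^\omega)\le\sqrt{e\eta}$.

On $\{\omega_t=\omega\}$ the true path density equals the forced path density times a product of gates, each at most one. Summing over $\omega$ proves the claim. For $t\le K$ the same argument applies with $\Gamma'=\Gamma_t^\omega$. □

*Proof of Theorem 2* Let $t>K+L$, put $b=b_{t-L}$, and take $\nu$ from (8). The set $\{b>M\nu\}$ has $\nu$-mass at most $1/M$, so it has mass at most $H^K/M$ under each $G^\omega_{t-L}$. With $M=9eH^{3K}/\delta^2$, Lemma 6 gives

$$\mathbb E|(b-M\nu)_+|\le\mathbb E\,b\{b>M\nu\}\le q^KD/v+\delta/3\le2\delta/3.$$

Apply (11) conditionally on $z_{1:t-L}$. Its second term is at most $\delta/3$ when $L\ge H^CK$. The number of components is at most $F(HF)^{K+L}$, which gives the stated count. □

### 5.4 Planning analysis

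Assume Assumption P. Let $\delta=\epsilon/(24T^3)$, and choose large constants, in this order, in

$$K=\lceil C\log n\rceil,\qquad L=\lceil H^CK\rceil,\qquad W=H^{CK},\qquad N=\lceil(nW)^C\rceil.$$

Let $p_t$ be the true density of $z_t$ given the preceding history. The encoder commits to each label $h_t$ and may choose wrongly. We show that its proposals remain adequate.

**Lemma 7** *Under every policy, with probability at least $1-3T\delta$, we have $p_t(z_t)\le W\tilde g_t(z_t)$ for all $t\le T$.*

*Proof* All predicted observation covariances lie between $I$ and $3\bar\sigma^2I$. On such Gaussians $d_*$ and $d$ are comparable.

*Typical observations.* Let $R^2=CK\log H$. For a string $\omega$, write $g=g_t^\omega=\mathcal N(y,S)$, and consider these conditions on $z$:

- (a) every $\omega'$ with $g_t^{\omega'}(z)\ge g(z)$ has $d_*(g_t^{\omega'},g)\le R$;
- (b) $|((\tilde S_t^h)^{-1}-S^{-1})(z-y)|\le2\bar\sigma\|\tilde S_t^h-S\|_F+R$ for every $h$;
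- (c) $g(z)\le\exp\big(Cd_*(g,\tilde g_t^h)^2+R^2\big)\,\tilde g_t^h(z)$ for every $h$;
- (d) $p_t(z)\le e^{R^2}g(z)$.

For $z\sim g$ they fail with total probability at most $(H^K+2H+1)e^{-cR^2}$. For (a), use $g\{g'\ge g\}\le\mathrm{BC}(g,g')$ and Lemma 9(b). For (b), the vector is $Y\xi$ with $\xi$ standard Gaussian, $\|Y\|_F\le2\bar\sigma\|\tilde S_t^h-S\|_F$ and $\|Y\|_{\rm op}\le2\bar\sigma$, so Lemma 8(c) applies. For (c), use Lemma 9(b) and Markov's inequality. For (d), Markov's inequality suffices.

By Lemma 6, conditions (a)–(d) hold for $z_t$ and $g_t^*=g_t^{\omega_t}$ except with probability $2\delta$ at each time. Contraction gives $\mathbb E|z_t|\le C(B+\sqrt D)$, so $\max_{t\le T}|z_t|\le n^C$ except with probability $\delta$. Assume all these events from now on.

*Restarting has little effect.* For two predictions updated with the same action, mode and observation, (7) gives

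$$\|S_+-S'_+\|_F\le\lambda^2\|S-S'\|_F,\qquad |y_+-y'_+|\le\lambda|y-y'|+|(S'^{-1}-S^{-1})(z-y)|.\tag{17}$$

If they share the innovation $\xi$ instead, then $y_+=\zeta(y+(S^{1/2}-S^{-1/2})\xi)+\beta$. In that case (17) holds with last term $\|S-S'\|_F|\xi|$.

The means satisfy $|y_+|\le\lambda|y|+|z|+B$ in the first form and $|y_+|\le\lambda|y|+C|\xi|+B$ in the second. Hence, if the inputs, the initial means and $B$ are bounded by $R_0\ge1$, two runs that share their last $K-1$ updates end within $d_*$-distance

$$C\lambda^K\sqrt D\,R_0.\tag{18}$$

*Tracking.* Let $e_t=d_*(\tilde g_t,g_t^*)$. By (a), the selection rule and the triangle inequality,

$$e_t\le d_*(\tilde g_t^{m_t},g_t^*)+2R.\tag{19}$$

We prove by induction that $e_t\le(3R+2)/(1-\lambda)$. At $t=1$ we have $\tilde g_1^{m_1}=g_1^*$, so (19) suffices.

Assume the bound up to time $t$. The means of the $g_j^*$ are at most $n^C$ in norm, so $|\xi_j|\le n^C+CR$ for $j\le t$. Our choice of $K$ makes (18) at most one. Let $U$ use the action $a_t$ and the true mode $m_{t+1}$. The runs defining $g_{t+1}^*$ and $U(g_t^*,z_t)$ either coincide or share their last $K-1$ updates. The same holds in innovation form for $\tilde g_{t+1}^{m_{t+1}}$ and $U(\tilde g_t,z_t)$, by (9). Each pair is therefore within distance one.

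By (17), (b) and the weight chosen in $d_*$,

$$d_*\big(U(\tilde g_t,z_t),U(g_t^*,z_t)\big)\le\lambda e_t+R.$$

Now (19) gives $e_{t+1}\le\lambda e_t+3R+2$, which completes the induction. Finally, (c) and (d) give $p_t(z_t)\le e^{CR^2}\tilde g_t(z_t)\le W\tilde g_t(z_t)$. □

*Proof of Theorem 3* By the change of variables (9), recursion (10) is the Bellman equation of a surrogate problem on histories. Its rewards are $\langle r(\cdot,a),\hat b_t\rangle$, and its observations have the sub-probability densities

$$\bar p_t(z)=\min\{\hat p_t(z),\;W\tilde g_t^{h_t(z)}(z)\}.$$

Missing mass earns nothing. In particular, all its values lie in $[0,T]$.

For any policy, Theorem 2 and Lemma 7 give, under the true law,

$$\mathbb E\|p_t-\bar p_t\|_1\le\mathbb E\|p_t-\hat p_t\|_1+\Pr\big(p_t(z_t)>W\tilde g_t(z_t)\big)\le5T\delta.$$

Let $\bar V^\pi$ be the surrogate value of $\pi$. Subtracting the two policy evaluation recursions and unrolling along the true process yields

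$$|V^\pi-\bar V^\pi|\le\sum_{t<T}\mathbb E\big[\mathrm{TV}(b_t,\hat b_t)+T\|p_{t+1}-\bar p_{t+1}\|_1\big]\le6T^3\delta=\epsilon/4.\tag{20}$$

Next consider one call of Algorithm 1 from any state. A state keeps only $2K+L$ symbols, so each level has at most $(|A|HN)^{2K+L}$ states. The states at level $j$ are independent of pool $j+1$.

Let $\eta=\epsilon/(24T^2)$. For every listed state and action, apply Hoeffding's inequality to $\sum_hw_j$ and to $\sum_hw_jV_{j+1}$, using the exact $V_{j+1}$ of (10). Both lie in $[0,HWT]$. All their pool averages are within $\eta$ of their means, except with probability

$$4T|A|(|A|HN)^{2K+L}\exp\big(-2N\eta^2/(HWT)^2\big)\le\epsilon/(4T^2).$$

On this event the largest error in the computed $Q_j$ satisfies $\Delta_j\le\eta+(1+\eta)\Delta_{j+1}$. At the root it is therefore at most $3T\eta=\epsilon/(8T)$.

The returned action thus has expected loss $V_t-Q_t$ at most $2\epsilon/(8T)+T\epsilon/(4T^2)=\epsilon/(2T)$. Summing over time, Algorithm 1 is $\epsilon/2$-optimal in the surrogate problem. By (20) it is $\epsilon$-optimal in the POMDP.

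Each weight and reward is computed in closed form in $\mathrm{poly}(n)(HF)^{K+L+1}$ operations. There are at most $T^2(|A|HN)^{2K+L+1}$ of them over all calls. Since $\log N\le C\log H\log n$ and $K+L\le H^C\log n$, the total is $\exp(H^C\log^2n)$. □

### 5.5 Analysis summary

**Table 1** Guarantees for the model (4) with fixed $\sigma$

| Quantity | Further assumptions | Bound |
|---|---|---|
| Expected KL of the belief from a Gaussian, $t\ge1$ | None | $C(\log H+De^{-ct})$ |
| Forgetting time constant | None | $H^C$ |
| Window for expected belief error $\delta$ | None | $H^C\log(D/\delta)$ |
| Gaussians in the approximate belief | $F$-term gates and $b_0$ | $(D/\delta)^{H^C\log(2F)}$ |
| Operations for $\epsilon$-optimal planning | Assumption P | $\exp(H^C\log^2n)$ |

## 6 Lower bounds

### 6.1 Hiding a bit: many modes

In the first example the gates repeatedly decode and re-encode a bit. The code survives the process noise but is invisible through the sensor, as in Wyner's wiretap channel [21].

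**Proposition 1** *For each $\sigma$ there is $c>0$ with the following property. For every large even $H$ there are a one-action model (4) with $D=H$ and priors $\mu_0,\mu_1$ such that $\Phi_t(\mu_0,\mu_1)\ge\frac34$ for $1\le t\le H^c$. At these times, every estimate of $b_t$ from the observations alone has expected total variation error at least $\frac38$ under one of the two priors.*

*Proof* Let $k=H/2$. Index modes and coordinates by $(i,j)\in\{0,1\}\times\{1,\dots,k\}$. Put $\tau=\sqrt{1+\sigma^2}$, $\gamma=(\tau-\sigma)/4$ and $b=\sqrt{2\log k}$. Mode $(i,j)$ has $\zeta=0$, $\Sigma=\sigma^2I$ and offset $(\sigma+2\gamma)b\,e_{ij}$.

Let $\Omega_i$ be the set of states whose largest coordinate has first index $i$. In $\Omega_i$ the gates choose $(i,j)$ with $j$ uniform. Let $\mu_i$ be a point mass in $\Omega_i$.

A step leaves $\Omega_i$ only if the shifted coordinate is at most $(\sigma+\gamma)b$, or a coordinate in the other half is at least that large. The Gaussian tail bound makes this probability at most $2k^{-\gamma^2/\sigma^2}$.

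Let $x=(\sigma+2\gamma)/\tau\in(\frac12,1)$. From $\Omega_i$, the likelihood ratio of the next observation to $\mathcal N(0,\tau^2I)$ is an average of $k$ variables $Y_j$. Under that reference law they are independent, with $\mathbb EY_j=1$ and $\mathbb EY_j^p=k^{p(p-1)x^2}$.

The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum Z_j|^p\le2\sum\mathbb E|Z_j|^p$ for independent centered variables and $1\le p\le2$. With $p=1/x$ and $Z_j=Y_j-1$, it bounds the total variation from the reference law by $2k^{-(1-x)^2}$.

Couple the process with one that always uses index $i$. For small $c$ and $t\le H^c$, we find that $s_t\in\Omega_i$ with probability $1-o(1)$, and that the densities $p_0,p_1$ of $z_{1:t}$ are at total variation $o(1)$. Hence

$$\int\min(p_0,p_1)\,\mathrm{TV}(\bar\mu_{0,z},\bar\mu_{1,z})\,dz=1-o(1).$$

This integral is a lower bound both for $\Phi_t$ and for the sum of the two estimation errors. □

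### 6.2 Storing an assignment: no contraction

**Proposition 2** *If $\lambda=1$ is allowed in Assumption P, then $\epsilon$-optimal planning is NP-hard under randomized reductions. This holds with one distinct mode, two actions, $\sigma=\bar\sigma=1$, and $n$ polynomial in the input length.*

*Proof* Take a 3-CNF formula with $k$ variables and $M$ clauses, each on three distinct variables. Use the state space $\mathbb R^k\times\mathbb R^{k+1}$, and let $\zeta$ shift each block cyclically. The two actions add $\pm Be_1$ to the first block. Let $\Sigma=I$, $b_0=\mathcal N((0,Be_1),I)$ and $T=k+1$.

The state is a vector with entries in $\{0,\pm B\}$ plus $\mathcal N(0,(t+1)I)$ noise. At time $k$ the first block of this vector is $B$ times the assignment chosen by the actions. Its last coordinate, the clock, equals $B$ at time $k$ and zero earlier. Define

$$r(s)=\frac1{7M}\sum_{\text{clauses}}\ \sum_{x}\exp\Big(-\frac{|s_{\rm clause}-Bx|^2+(s_{\rm clock}-B)^2}{B}\Big),$$

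where $x\in\{\pm1\}^3$ ranges over the seven patterns satisfying the clause.

Each term differs, in expected absolute value, by $O(k/B)$ from the indicator that the noiseless coordinates match. So every policy has value within $O(k^2/B)$ of one seventh of the expected fraction of clauses it satisfies. Choose $B=Ck^2M$ to make this error at most $\epsilon=1/(100M)$. If the formula is satisfiable, an $\epsilon$-optimal policy leaves at most $0.21$ clauses unsatisfied in expectation. Simulating it finds a satisfying assignment with probability above $\frac34$. □

## 7 Conclusion

With a Gaussian sensor of the whole state and a bounded noise ratio, the worst-case forgetting time constant of a switching-mode system is $H^{\Theta(1)}$, uniformly over dimensions. For a fixed number of modes, this gives the Gaussian-sum representation of [5] a polynomial-size guarantee that holds at all times. Under Assumption P it also gives quasi-polynomial planning.

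We have not determined the exact power of $H$, or whether planning can be made polynomial for fixed $H$. Sensors that see only part of the state also remain open, since Lemma 2 relies on every direction being observed.

## Appendix

**Lemma 8** (Standard inequalities [4, 20]) *Let $G$ be a Gaussian with covariance at most $aI$, and let $\rho$ be any law.*

*(a) $\mathrm{KL}(\rho*\mathcal N(0,tI)\,\|\,G*\mathcal N(0,tI))\le\frac a{a+t}\mathrm{KL}(\rho\|G)$.*

*(b) $\mathcal W_2^2(\rho,G)\le2a\,\mathrm{KL}(\rho\|G)$.*

*(c) For a standard Gaussian $\xi$ and a matrix $Y$, $\Pr(|Y\xi|>\|Y\|_F+R)\le\exp(-R^2/(2\|Y\|_{\rm op}^2))$.*

For covariance $aI$, part (a) is entropy decay along the Ornstein–Uhlenbeck semigroup and part (b) is Talagrand's inequality. A general $G$ is the image of $\mathcal N(0,aI)$ under a 1-Lipschitz affine map. Lift $\rho$ through this map with the same density, and apply the isotropic case. In (a), add the missing noise and use data processing. Part (c) is Gaussian concentration.

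**Lemma 9** *Let $g_i=\mathcal N(y_i,S_i)$ for $i=1,2$, and let $\rho$ be any law.*

*(a) Suppose $S_i\succeq I$, and put*

$$\Delta(z)=|S_1^{-1}(z-y_1)-S_2^{-1}(z-y_2)|^2+\|S_1^{-1}-S_2^{-1}\|_F^2.$$

*Then $\mathbb E_\rho\Delta\le40\big(\mathrm{KL}(\rho\|g_1)+\mathrm{KL}(\rho\|g_2)\big)$.*

*(b) Suppose $aI\preceq S_i\preceq a'I$, and let $d=d(g_1,g_2)$ and $\theta=a/(2a')$. With constants depending only on $a,a'$,*

$$\mathrm{BC}(g_1,g_2)\le e^{-cd^2},\qquad\int g_1^{1+\theta}g_2^{-\theta}\le e^{Cd^2},\qquad \mathrm{KL}(\rho\|g_2)\le C\big(\mathrm{KL}(\rho\|g_1)+d^2\big).$$

*Proof* (a) Put $\Pi=(S_1^{-1}+S_2^{-1})/2\preceq I$ and $Y=\frac12\Pi^{-1/2}(S_1^{-1}-S_2^{-1})\Pi^{-1/2}$, so that $\|Y\|_{\rm op}<1$. Define $\bar z$ and $f$ by $f=S_1^{-1}(\bar z-y_1)=-S_2^{-1}(\bar z-y_2)$. Completing the square gives $\sqrt{g_1g_2}=e^{-\mathcal B}\mathcal N(\bar z,\Pi^{-1})$, where

$$\mathcal B=-\tfrac14\log\det(I-Y^2)+\tfrac14f^\top(S_1+S_2)f\ge\tfrac14\|Y\|_F^2+\tfrac12|f|^2.\tag{21}$$

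At $z=\bar z+\Pi^{-1/2}\xi$, the vector in $\Delta$ equals $2f+2\Pi^{1/2}Y\xi$. Hence $\Delta\le8|f|^2+8|Y\xi|^2+4\|Y\|_F^2$. For a standard Gaussian $\xi$,

$$\mathbb Ee^{|Y\xi|^2/10}=\det(I-Y^2/5)^{-1/2}\le e^{\|Y\|_F^2/5}.$$

With (21) this gives $\int\sqrt{g_1g_2}\,e^{\Delta/80}\le1$. Jensen's inequality then gives $\mathbb E_\rho\log(\sqrt{g_1g_2}\,e^{\Delta/80}/\rho)\le0$, which is (a).

(b) Rescale so that $a=1$. Since $y_2-y_1=(S_1+S_2)f$ and $\|S_1-S_2\|_F\le C\|Y\|_F$, the first inequality follows from (21).

For the second, let $x=y_1-y_2$, $Z=S_1^{1/2}S_2^{-1}S_1^{1/2}-I$ and $l=S_1^{1/2}S_2^{-1}x$. Gaussian integration shows that the logarithm of the integral is

$$-\tfrac12\log\det(I-\theta Z)-\tfrac\theta2\log\det(I+Z)+\tfrac{\theta^2}2\,l^\top(I-\theta Z)^{-1}l+\tfrac\theta2\,x^\top S_2^{-1}x.$$

The eigenvalues of $I+Z$ lie in $[a/a',a'/a]$, and $\theta\|Z\|_{\rm op}\le\frac12$. The terms linear in $Z$ cancel between the two determinants. The expression is therefore at most $C(\|Z\|_F^2+|x|^2)\le Cd^2$.

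Finally, the variational inequality gives $\theta\,\mathbb E_\rho\log(g_1/g_2)\le\mathrm{KL}(\rho\|g_1)+Cd^2$. Divide by $\theta$ and add $\mathrm{KL}(\rho\|g_1)$. □
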